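# A SHORT PROOF OF LINEAR AND SUPERLINEAR CONVERGENCE FOR THE DIAGONAL-AUGMENTED BFGS METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that the Diagonal-Augmented BFGS (DA-BFGS) method of Mokhtari and Ingber converges globally at a linear rate and locally at a superlinear rate. The superlinear rate comes from summing the secant equation over the tail of the iteration. This sum replaces the neighborhood induction, the bounds on inverse matrices, and the Dennis–Moré characterization in the classical proof. The approximation matrices need not be accurate, positive definite, or even invertible. We also correct two parameter ranges in the original statements, and show that with small safeguard constants the superlinear rate holds from every starting point.

***Index Terms***— Quasi-Newton methods, structured BFGS, superlinear convergence, secant equation

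## 1. INTRODUCTION

Fitting a regularized statistical model often amounts to computing

$$x^* := \operatorname*{argmin}_{x\in\mathbb R^p} f(x) \tag{1}$$

for a smooth and strongly convex function $f$. Quasi-Newton methods such as BFGS do so by learning curvature from successive gradients [1], and their structured variants also use a known part of the Hessian [2]. In the DA-BFGS method of Mokhtari and Ingber [3], the known part is the diagonal. Their convergence result has two halves: a global linear rate [3, Theorem 1] and a local superlinear rate [3, Theorem 2]. The second is the harder half, and it is quoted from Dennis, Martínez and Tapia [2].

The theory in [2] follows the scheme of Broyden, Dennis and Moré [4]. One first bounds the growth of the matrix error in a weighted Frobenius norm. A joint induction then keeps the iterates and the matrices in small neighborhoods, which gives a linear rate and bounded inverses. Next, one verifies the Dennis–Moré condition and applies their characterization of superlinear convergence [5]. With a line search, one must also show that unit steps are accepted [6].

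J. M. Martínez [7] streamlined this scheme by viewing updates as projections and showing that the difference of consecutive matrices tends to zero. His theory still uses the local induction and bounded inverses. The trace–determinant argument of Byrd and Nocedal [8] avoids the induction, but it needs positive definite matrices, which DA-BFGS does not guarantee. Later work on standard BFGS obtains explicit rates through finer estimates [9, 10].

In this paper we show that, once the difference of consecutive matrices tends to zero, a single telescoping sum gives the superlinear estimate. We have not seen this step elsewhere. The other ingredients are known, and we prove them in full. The linear rate is the textbook backtracking argument. Establishing summable errors before studying the matrices follows [5, 11]. The weighted norm is from [4], and the projection argument is in the spirit of [7]. Guo and Lewis [12, Lemmas 4.4 and 4.5] present that argument for quadratics, together with an eigenvalue bound that we adapt.

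We begin by recalling the method (Section 2) and deriving the identity behind the proof (Section 3). We then prove both rates and study the safeguards (Section 4). Two examples show why the parameter ranges of [3] must be corrected (Section 5), and a summary follows (Section 6).

## 2. DA-BFGS METHOD

Let $D(x)$ be the diagonal part of $\nabla^2 f(x)$, and write

$$g_k=\nabla f(x_k),\quad D_k=D(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k .$$

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The method has parameters $\delta,\delta'>0$ and $\beta,c_1\in(0,1)$. It starts from a point $x_0$ and a symmetric matrix $A_0$, which is zero in [3] and arbitrary here. Step $k$ has three parts.

*Direction.* Set $H_k=D_k^{-1}+A_k$ and $d_k=-H_kg_k$, and test whether

$$-g_k^Td_k\ge\delta\|d_k\|^2,\qquad \|d_k\|\ge\delta'\|g_k\| . \tag{2}$$

If either test fails, set $A_k=0$ and recompute $H_k$ and $d_k$. We call this a *reset* at step $k$. From here on, $H_k$ is the matrix actually used.

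*Line search.* Set $x_{k+1}=x_k+\epsilon_kd_k$, where $\epsilon_k$ is the largest $\epsilon\in\{1,\beta,\beta^2,\dots\}$ with

$$f(x_k+\epsilon d_k)\le f(x_k)+c_1\epsilon\, g_k^Td_k . \tag{3}$$

*Update.* With $v_k=s_k-(D_{k+1}^{-1}+A_k)y_k$, set

$$A_{k+1}=A_k+\frac{v_ks_k^T+s_kv_k^T}{s_k^Ty_k}-\frac{(y_k^Tv_k)\,s_ks_k^T}{(s_k^Ty_k)^2}. \tag{4}$$

Let $H_k^+=D_{k+1}^{-1}+A_{k+1}$ be the resulting matrix before it is tested. Thus $H_{k+1}=H_k^+$ unless there is a reset at step $k+1$. The ordinary inverse BFGS formula is

$$U(H,s,y):=VHV^T+\frac{ss^T}{s^Ty},\qquad V:=I-\frac{sy^T}{s^Ty}. \tag{5}$$

Expanding (5) at $H=D_{k+1}^{-1}+A_k$ and comparing with (4) gives

$$H_k^+=U(H_k+\Delta_k,s_k,y_k),\qquad \Delta_k:=D_{k+1}^{-1}-D_k^{-1}. \tag{6}$$

Since $V^Ty=0$, the secant equation $H_k^+y_k=s_k$ holds.

## 3. MAIN RESULT

We will show that DA-BFGS always converges linearly, and that it converges superlinearly whenever $c_1<1/2$ and the resets eventually stop. The idea is to follow the point that a full step would reach,

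$$z_k:=x_k+d_k=x_k-H_kg_k .$$

If there is no reset at step $k+1$, the secant equation can be written as $x_{k+1}-H_{k+1}g_{k+1}=x_k-H_{k+1}g_k$. Hence, whatever step size was taken,

$$z_k-z_{k+1}=(H_{k+1}-H_k)\,g_k . \tag{7}$$

So $z_k$ moves only when the matrix changes. The next section shows that the gradients decay geometrically and that the matrix changes tend to zero. Summing (7) then shows that $\|z_k-x^*\|$ is negligible compared with $\|x_k-x^*\|$.

## 4. CONVERGENCE ANALYSIS

We assume that $x_k\ne x^*$ for all $k$, since otherwise the method stops at the solution. The two assumptions below are those of [3].

**Assumption 1** *The function $f$ is twice differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $0<\mu\le L$.*

It follows that $\mu I\preceq D_k\preceq LI$, $\|y_k\|\le L\|s_k\|$ and $s_k^Ty_k\ge\mu\|s_k\|^2$. In particular, (4) is defined after every nonzero step.

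**Theorem 1** *Under Assumption 1, there is a constant $\rho\in(0,1)$ such that for all $k$,*

$$f(x_{k+1})-f(x^*)\le\rho\,\big(f(x_k)-f(x^*)\big). \tag{8}$$

*Proof.* Put $\zeta=\min\{\delta,\mu\}$ and $\eta=\min\{\delta',1/L\}$. At each step either (2) holds or $g_k=-D_kd_k$. In both cases $-g_k^Td_k\ge\zeta\|d_k\|^2$ and $\|d_k\|\ge\eta\|g_k\|$. Therefore

$$f(x_k+\epsilon d_k)-f(x_k)\le\epsilon g_k^Td_k+\tfrac L2\epsilon^2\|d_k\|^2\le\Big(1-\frac{L\epsilon}{2\zeta}\Big)\epsilon\, g_k^Td_k .$$

Thus (3) holds for $0<\epsilon\le2(1-c_1)\zeta/L$, and $\epsilon_k\ge\tau:=\min\{1,2\beta(1-c_1)\zeta/L\}$. By (3) and strong convexity,

$$f(x_k)-f(x_{k+1})\ge c_1\tau\zeta\eta^2\|g_k\|^2\ge2c_1\tau\mu\zeta\eta^2\big(f(x_k)-f(x^*)\big).$$

Take $\rho=1-2c_1\tau\mu\zeta\eta^2$. It is positive because $2c_1\tau<4c_1(1-c_1)\le1$ and $\mu\zeta\eta^2\le1$. ∎

Let $r_k=\|x_k-x^*\|$. Since $\frac\mu2r_k^2\le f(x_k)-f(x^*)\le\frac L2r_k^2$, Theorem 1 shows that $r_k\to0$ and that each error controls the sum of all later ones:

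$$t_k:=\sum_{j\ge k}r_j\le Kr_k,\qquad K:=\frac{\sqrt{L/\mu}}{1-\sqrt\rho}. \tag{9}$$

For the superlinear rate we also need regularity of the Hessian.

**Assumption 2** *There is a constant $L'$ with $\|\nabla^2f(x)-\nabla^2f(\hat x)\|\le L'\|x-\hat x\|$ for all $x,\hat x$.*

Put $G=\nabla^2f(x^*)$ and $E_k=H_k-G^{-1}$. We give the symmetric matrices the inner-product norm $\|X\|_G=\|G^{1/2}XG^{1/2}\|_F$, which satisfies $\mu\|X\|\le\|X\|_G\le L\sqrt p\,\|X\|$. Define

$$\Pi_kX:=W_kXW_k^T,\qquad W_k:=I-\frac{s_ks_k^TG}{s_k^TGs_k}.$$

In terms of $\hat X=G^{1/2}XG^{1/2}$, this map is $\hat X\mapsto P\hat XP$, where $P=I-uu^T$ and $u$ is the unit vector along $G^{1/2}s_k$. It is idempotent and self-adjoint, so $\Pi_k$ is an orthogonal projection for $\|\cdot\|_G$.

The first lemma says that the update applies this projection to the error, up to a small remainder. A version with explicit constants for the unstructured DFP update appears in the proof of [9, Lemma 4.1].

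**Lemma 1** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $p,\mu,L,L',K$, such that*

$$H_k^+-G^{-1}=\Pi_kE_k+R_k,\qquad\|R_k\|_G\le Cr_k\,(1+\|E_k\|_G). \tag{10}$$

*Proof.* The identity $P^2+uu^T=I$ says that $U(G^{-1},s_k,Gs_k)=G^{-1}$. Hence $U(H_k,s_k,Gs_k)=G^{-1}+\Pi_kE_k$, and by (6),

$$R_k=U(H_k+\Delta_k,s_k,y_k)-U(H_k,s_k,Gs_k).$$

We have $y_k=\int_0^1\nabla^2f(x_k+\theta s_k)s_k\,d\theta$, and $\|s_k\|\le r_k+r_{k+1}\le Kr_k$ by (9). So Assumption 2 gives

$$\|y_k-Gs_k\|\le L'Kr_k\|s_k\|,\qquad\|\Delta_k\|\le L'Kr_k/\mu^2 .$$

Scaling $s$ and $y$ by a common factor does not change $U$, so we may take $\|s_k\|=1$. Then $y_k$ and $Gs_k$ both lie in the convex set $\{y:\|y\|\le L,\ s_k^Ty\ge\mu\}$. On this set, the matrices $V$ and $s_ks_k^T/s_k^Ty$ in (5) are bounded and Lipschitz in $y$, with constants depending only on $\mu$ and $L$. Therefore $\|R_k\|$ is at most a constant times $\|\Delta_k\|+(1+\|H_k\|)\|y_k-Gs_k\|$, which gives (10). ∎

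**Lemma 2** *Under Assumptions 1 and 2, if there are finitely many resets, then $(H_k)$ is bounded and $H_{k+1}-H_k\to0$.*

*Proof.* If there is no reset at step $k+1$, then $E_{k+1}=\Pi_kE_k+R_k$. In that case (10) gives $1+\|E_{k+1}\|_G\le e^{Cr_k}(1+\|E_k\|_G)$, that is,

$$e^{Ct_{k+1}}(1+\|E_{k+1}\|_G)\le e^{Ct_k}(1+\|E_k\|_G). \tag{11}$$

This holds for all large $k$, and $t_k\to0$, so $\|E_k\|_G$ has a finite limit. Hence $R_k\to0$, and $\|\Pi_kE_k\|_G=\|E_{k+1}-R_k\|_G$ has the same limit. By Pythagoras,

$$\|E_k-\Pi_kE_k\|_G^2=\|E_k\|_G^2-\|\Pi_kE_k\|_G^2\to0 .$$

Thus $H_{k+1}-H_k=(\Pi_kE_k-E_k)+R_k\to0$. ∎

We can now sum the identity (7).

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and that there are finitely many resets. Then*

$$w_k:=\|x_k+d_k-x^*\|=o(r_k). \tag{12}$$

*If $c_1<1/2$, then $\epsilon_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly, i.e., $r_{k+1}/r_k\to0$.*

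*Proof.* Since $(H_k)$ is bounded and $g_k\to0$, we have $z_k\to x^*$. For $k$ beyond the last reset, sum (7) and use $\|g_j\|\le Lr_j$ and (9):

$$w_k=\Big\|\sum_{j\ge k}(H_{j+1}-H_j)g_j\Big\|\le LKr_k\,\sup_{j\ge k}\|H_{j+1}-H_j\| .$$

By Lemma 2, this proves (12).

Now let $c_1<1/2$, and put $e_k=x_k-x^*$ and $q_k=e_k^TGe_k\ge\mu r_k^2$. Taylor's formula at $x^*$ and $d_k=(z_k-x^*)-e_k$ give

$$f(z_k)-f(x_k)\le\tfrac L2w_k^2-\tfrac12q_k+\tfrac{L'}6r_k^3,\qquad-g_k^Td_k\le q_k+\tfrac{L'}2r_k^3+Lr_kw_k .$$

Hence, at every step,

$$f(z_k)-f(x_k)-c_1g_k^Td_k\le-(\tfrac12-c_1)\mu r_k^2+L'r_k^3+Lw_k(r_k+w_k). \tag{13}$$

The right side is negative once $r_k$ and $w_k/r_k$ are small. So for large $k$ the unit step satisfies (3), and $r_{k+1}=w_k=o(r_k)$. ∎

This completes the proof of both rates. Theorem 2 of [3] assumes that the tests (2) are passed, and also that some pair $(x_m,A_m)$ is close to $(x^*,A^*)$, where $A^*=G^{-1}-D(x^*)^{-1}$. The closeness hypothesis is not needed above. The condition $c_1<1/2$ is not stated in [3], but the theorem is false without it (Section 5.1).

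The rest of this section is not needed for Theorems 1 and 2. It gives conditions under which the resets do stop. Part (a) takes the place of [3, Proposition 1].

**Proposition 1** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $\delta<\mu$ and $\delta'<1/L$. There is $\sigma>0$ such that, if $r_m\le\sigma$ and $\|A_m-A^*\|\le\sigma$, then no reset occurs after step $m$. If also $c_1<1/2$, then $\sigma$ can be chosen so that $\epsilon_k=1$ for all $k\ge m$.*

*(b) Let $\delta<\mu^2/L$ and $\delta'<\mu/L^2$. Then every run has finitely many resets.*

*Proof.* A symmetric matrix $H$ with spectrum in $[\delta',1/\delta]$ passes both tests, because $H\succeq\delta H^2$ and $\|Hg\|\ge\delta'\|g\|$ for all $g$.

Suppose that the first reset after step $m$ occurs at step $k+1$, so that $H_k^+$ fails a test. Iterating (10), and bounding each $\|E_j\|_G$ by (11), gives

$$H_k^+=G^{-1}+\Pi_k\cdots\Pi_mE_m+Z,\qquad\|Z\|_G\le\sum_{j=m}^k\|R_j\|_G\le Ct_me^{Ct_m}(1+\|E_m\|_G). \tag{14}$$

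(a) Both $t_m$ and $E_m=A_m-A^*+D_m^{-1}-D(x^*)^{-1}$ are $O(\sigma)$. By (14), $H_k^+=G^{-1}+O(\sigma)$, uniformly in $k$. The spectrum of $G^{-1}$ lies in $[1/L,1/\mu]\subset(\delta',1/\delta)$. So for small $\sigma$ the matrix $H_k^+$ passes the tests, a contradiction.

Now (9) and (11) show that $r_j$ and $E_j$ are $O(\sigma)$ for all $j\ge m$. Since $z_j-x^*=G^{-1}(Ge_j-g_j)-E_jg_j$, also $w_j/r_j=O(\sigma)$. If $c_1<1/2$ and $\sigma$ is small, (13) gives $\epsilon_j=1$.

(b) Suppose that step $m$ is itself a reset. Then $H_m=D_m^{-1}$, so $X=E_m$ satisfies

$$-(1-\mu/L)\,G^{-1}\preceq X\preceq(L/\mu-1)\,G^{-1}.$$

Each $\Pi_j$ preserves these bounds, because it preserves the order $\preceq$ and $\Pi_jG^{-1}\preceq G^{-1}$. By (14), the spectrum of $H_k^+-Z$ lies in $[\mu/L^2,L/\mu^2]\subset(\delta',1/\delta)$. Also $\|E_m\|_G$ is bounded independently of $m$, so the bound on $Z$ tends to zero as $m\to\infty$. For large $m$ the matrix $H_k^+$ therefore passes the tests, a contradiction. So any sufficiently late reset is the last one. ∎

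Part (a) also covers the unit-step setting of [2]. Near $(x^*,A^*)$, the iteration $x_{k+1}=x_k-H_kg_k$ with update (4) and no tests coincides with DA-BFGS for $c_1=1/4$, $\delta=\mu/2$ and $\delta'=1/(2L)$. It therefore converges Q-superlinearly. Part (b) and Theorem 2 give a statement with no hypothesis on the iterates.

**Corollary 1** *Under Assumptions 1 and 2, if $c_1<1/2$, $\delta<\mu^2/L$ and $\delta'<\mu/L^2$, then DA-BFGS converges Q-superlinearly from every starting point.*

## 5. EXAMPLES

Our parameter ranges differ from those of [3] in two places, and a one-dimensional example explains each difference. In dimension one $A^*=0$, so the choice $A_0=0$ is exact.

### 5.1. The Line Search Constant

Let $f''(x)=2-\tanh x$ and $f'(0)=0$, so that $x^*=0$ and both assumptions hold. Take any $c_1\in[1/2,1)$, together with $\beta=1/4$, $\delta=\delta'=1/10$, $A_0=0$ and an arbitrarily small $x_0>0$.

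We show by induction that $x_k>0$ and $1\le1/H_k\le f''(x_k)$, with no resets. These bounds hold for $k=0$, and they imply $H_k\in[1/2,1]$, so the tests are passed. Since $d_k<0$ and $f''>1/H_k$ to the left of $x_k$,

$$f(x_k+d_k)-f(x_k)>g_kd_k+\frac{d_k^2}{2H_k}=\tfrac12g_kd_k\ge c_1g_kd_k .$$

The unit step is rejected, so $\epsilon_k\le1/4$. As $|d_k|\le g_k\le2x_k$, we get $x_k/2\le x_{k+1}<x_k$. Finally, $1/H_k^+=y_k/s_k$ is the mean of $f''$ over $[x_{k+1},x_k]$, which lies in $[1,f''(x_{k+1})]$. This completes the induction.

Thus $r_{k+1}/r_k\ge1/2$ for all $k$, although every hypothesis of [3, Theorem 2] is met.

### 5.2. The Safeguard Constants

For $f(x)=\mu x^2/2$ we have $L=\mu$ and $H_k=1/\mu$. The tests are passed exactly when $\delta\le\mu$ and $\delta'\le1/L$, so the thresholds in Proposition 1(a) cannot be raised in general. For small neighborhoods, [3, Proposition 1] allows any $\delta<1/L^2$. With $\mu=L=1/2$ it allows $\delta=1$, and then the first test fails at every $x\neq x^*$.

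## 6. CONCLUSIONS

We proved both convergence rates of DA-BFGS from elementary estimates. Backtracking makes the errors decay geometrically, Pythagoras makes the matrix changes vanish, and the summed secant equation turns these two facts into superlinear convergence. The proof needs no neighborhood of $(x^*,A^*)$ and never inverts $H_k$. The same estimates show that, for small safeguard constants, the resets stop from every starting point.
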